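# Exact convexity of TU integer recourse models: A counterexample, lower bounds on the noise, and the case of three constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A simple integer recourse function becomes convex when an independent standard uniform variable is added to each right-hand side. The counterpart for a totally unimodular (TU) recourse matrix is to add one such variable along each column. We show that this makes every complete TU recourse function with at most three constraints convex, but that it fails in general. Moreover, no fixed amount of additional i.i.d. normal or bounded noise repairs it for all models. We construct TU models with $m$ constraints, $m$ arbitrarily large, and bounded costs whose recourse functions stay at a fixed distance from their convex hulls. This holds even if the perturbation is scaled by $cm$, repeated $c\log m$ times, or combined with independent normal noise of variance $c\log m$, for a constant $c>0$.

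**Keywords** Stochastic programming · Integer recourse · Convexity · Total unimodularity

## 1 Introduction

Integer recourse models describe decisions that are taken under uncertainty and corrected afterwards in whole units. We consider the two-stage problem $\min\{\bar cx+Q(Tx):x\in X\}$, where

$$Q(z):=\mathbb E[v(\omega-z)],\qquad v(s):=\min_y\{qy: Wy\ge s,\ y\in\mathbb Z^n_+\},\qquad z,s\in\mathbb R^m .$$

The recourse matrix $W$ is totally unimodular (TU), and we make the usual assumptions.

(i) The recourse is complete: $v(s)<\infty$ for all $s$.

(ii) The recourse is sufficiently expensive: $v(s)>-\infty$ for all $s$.

(iii) All random vectors have finite means.

The function $Q$ is generally non-convex, and a large literature replaces it by a convex function. Van der Vlerk (2004) proposes the $\alpha$-approximation. Romeijnders and Van der Vlerk (2012) show that it need not be the convex hull $Q^{**}$ of $Q$. Romeijnders et al. (2015, 2016a) bound the error of this and a related approximation in terms of the total variation of the densities of $\omega$. Bounds for mixed-integer recourse are given by Romeijnders et al. (2016b), Van der Laan and Romeijnders (2021), and Kryeziu (2026).

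These results concern approximate convexity. For simple integer recourse (SIR), where $W=I$, exact convexity is understood as well. Klein Haneveld et al. (2006) show that $Q$ is convex if each $\omega_i$ contains an independent summand that is uniform on a unit interval. This fact underlies the $\alpha$-approximation and the distributionally robust models of Van Beesten et al. (2022). We ask whether it extends to TU recourse: is $Q$ convex whenever $\omega$ contains an independent summand $WU$, with $U$ uniform on $[0,1)^n$? We have not found this question in the literature.

We show that the answer is positive for $m\le3$ (Theorem 3) and negative in general (Theorem 2 and Corollary 1). The failure persists under large amounts of noise. For a sequence of TU models with bounded costs and $m\to\infty$, and a constant $c>0$, the gap $\sup(Q-Q^{**})$ stays bounded away from zero if

- $\omega=\rho WU$ with $0<\rho\le cm$, or
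- $\omega$ is the sum of $r\ge1$ independent copies of $WU$ and an independent $N(0,\sigma^2I)$ vector, with $r+\sigma^2\le c\log m$.

Thus, for these distributions, no level of dispersion guarantees convexity independently of the size of the model.

Section 2 motivates the question. Section 3 constructs a counterexample on a randomly shifted lattice, and Section 4 converts it into recourse models. Section 5 treats $m\le3$.

We write $t^+=\max\{t,0\}$, $t^-=(-t)^+$, and $\mathbf 1$ for the all-ones vector. Rounding is componentwise, and $\mathbb E[Y;B]$ is the expectation of $Y$ on the event $B$.

## 2 The convexity condition of Klein Haneveld et al. (2006)

In terms of random variables, the one-dimensional result reads as follows.

**Theorem 1 (Klein Haneveld et al. (2006))** *Let $\omega\in\mathbb R$ have a density. Then $z\mapsto\mathbb E\lceil\omega-z\rceil^+$ is convex if and only if $\omega$ is distributed as $\xi+U$, where $U$ is uniform on $[0,1)$ and independent of $\xi$.*

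The $\alpha$-approximation $\omega_\alpha$ of a random vector $\omega$ has a density that is constant on each unit cube of the grid $\alpha+\mathbb Z^m$. By Theorem 1 it makes SIR functions convex. For other TU matrices, Van der Vlerk (2004) also relaxes the integrality constraints. The next example shows that passing to $\omega_\alpha$ alone would not suffice, and indicates what is missing.

*Example 1* Let $W=(1,1)^\top$ and $q=1$. Then $v(s)=\max\{0,\lceil s_1\rceil,\lceil s_2\rceil\}$ and

$$Q(z)=\sum_{k\ge0}\big(1-\mathbb P\{\omega\le z+k\mathbf 1\}\big).$$

Suppose that $Q$ is convex. Then so is

$$Q_\infty(z):=\lim_{k\to\infty}\big(Q(z-k\mathbf 1)-k\big)=\mathbb E\max_i\lceil\omega_i-z_i\rceil .$$

The function $t\mapsto Q_\infty(z+t\mathbf 1)+t$ is convex and periodic, hence constant. The alternating sum of $Q_\infty$ over the corners of a rectangle $B=(z_1,z_1']\times(z_2,z_2']$ equals $-\nu(B)$, where $\nu(B):=\sum_{k\in\mathbb Z}\mathbb P\{\omega\in B+k\mathbf 1\}$. Hence $\nu$ is invariant under all shifts along $\mathbf 1$. That is, $\omega$ and $\omega+WU$ must have the same distribution modulo $W\mathbb Z$.

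No $\omega_\alpha$ has this property. The density of $\nu$ would take equal values on adjacent squares, and so be constant on $\mathbb R^2$. This contradicts $\nu(\mathbb R\times(0,1])=1$.

The uniform perturbation should therefore follow the columns of $W$.

**Definition 1** A random vector $\omega$ is *$W$-dithered* if it is distributed as $\xi+WU$, where $U$ is uniform on $[0,1)^n$ and independent of $\xi$.

The term is borrowed from quantization (Schuchman (1964)). Adding $WU$ to the right-hand side amounts to shifting the integer grid of each recourse variable by an independent uniform amount. For $W=1$, Definition 1 is the condition of Theorem 1.

If $\omega=WU$, then $Q$ is a box spline series whose coefficients are the values of $v$ on $\mathbb Z^m$ (see De Boor et al. (1993)). Our question is thus one of convexity preservation by box splines, a topic studied by Dahmen and Micchelli (1988). Related convexity results concern Poisson rounding of matroid rank functions (Dughmi et al. (2011)) and value functions restricted to sublattices (Ligthart (2026)).

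## 3 A counterexample on a randomly shifted lattice

In this section $\eta$ is uniformly distributed on the half-open unit cube of the appropriate dimension. We first treat a quadratic objective and then linearize it.

### 3.1 A quadratic integer program

Let $R$ be a symmetric $N\times N$ matrix with nonnegative entries, let $h\in\mathbb R^N$, and define

$$\psi(y):=\tfrac12y^\top Ry-\sum_i\big(h_i+\tfrac12R_{ii}\big)y_i,$$

$$\Psi(\varepsilon):=\mathbb E\min_y\{\psi(y):0\le y\le\mathbf 1+\varepsilon,\ y\in\eta+\mathbb Z^N\},\qquad \varepsilon\in[0,1)^N .$$

**Lemma 1** *Let $g:=h-R\eta$, and define the matrix $H$ by*

$$H_{ii}:=R_{ii}\,\mathbb P\{g_i>0\mid\eta_i=0\},\qquad H_{ij}:=\mathbb E\big[\min\{g_i,g_j,R_{ij}\}^+\mid\eta_i=\eta_j=0\big],\quad i\ne j .$$

*Then $\Psi(\varepsilon)=\ell(\varepsilon)+\frac12\varepsilon^\top H\varepsilon+o(\|\varepsilon\|^2)$ as $\varepsilon\downarrow0$, where $\ell$ is affine.*

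*Proof* The feasible points are $\eta+\mathbf 1_S$ with $S\subseteq J:=\{i:\eta_i\le\varepsilon_i\}$, and

$$\psi(\eta)-\psi(\eta+\mathbf 1_S)=\sum_{i\in S}g_i-\sum_{i,j\in S,\ i<j}R_{ij}.$$

By Möbius inversion, the maximum of this saving over $S\subseteq J$ equals $\sum_{S\subseteq J}f_S(\eta)$ for Lipschitz functions $f_S$ that do not depend on $J$. Here $f_\emptyset=0$ and $f_{\{i\}}=g_i^+$. Since $R_{ij}\ge0$,

$$f_{\{i,j\}}=\max\{0,g_i,g_j,g_i+g_j-R_{ij}\}-g_i^+-g_j^+=-\min\{g_i,g_j,R_{ij}\}^+ .$$

We have $\Psi(\varepsilon)=\Psi(0)-\sum_S\mathbb E[f_S;S\subseteq J]$, and we expand each term. For $S=\{i\}$ the expectation is

$$\int_0^{\varepsilon_i}\mathbb E[(g_i-R_{ii}t)^+\mid\eta_i=0]\,dt=\varepsilon_i\,\mathbb E[g_i^+\mid\eta_i=0]-\tfrac12H_{ii}\varepsilon_i^2+o(\varepsilon_i^2).$$

For $S=\{i,j\}$ it is $-H_{ij}\varepsilon_i\varepsilon_j+O(\|\varepsilon\|^3)$, and for larger $S$ it is $O(\|\varepsilon\|^3)$. ∎

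Each entry of $H$ is computed under a different conditioning. The next example exploits this.

*Example 2* Arrange $N=24$ variables in a $12\times2$ table, indexed by $(k,\theta)$ with $k\in\{1,\dots,12\}$ and $\theta\in\{-1,1\}$. Divide the rows into two groups by setting $\kappa_k=0$ for $k\le6$ and $\kappa_k=1$ for $k\ge7$. For $a,b\in(0,1)$, let

$$R_{(k,\theta),(l,\theta')}:=1+a\,1_{\{k=l\}}+b\,\theta\theta',\qquad h_{(k,\theta)}:=1+a\kappa_k .$$

Writing $y(S):=\sum_{i\in S}y_i$, we have

$$y^\top Ry=\sum_{S\in\mathcal F}r_S\,y(S)^2, \tag{1}$$

where $\mathcal F$ consists of the whole table ($r_S=1-b$), its twelve rows ($r_S=a$), and its two columns ($r_S=2b$). In particular, $\psi$ is convex.

**Lemma 2** *In Example 2, let $\beta_{(k,\theta)}:=(-1)^{\kappa_k}\theta$. There are $a,b\in(0,1)$ such that $\beta^\top H\beta<0$.*

*Proof* Put $C_{kl}:=\sum_{\theta,\theta'}\theta\theta'H_{(k,\theta),(l,\theta')}$, so that

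$$\beta^\top H\beta=\sum_{k,l}(-1)^{\kappa_k+\kappa_l}C_{kl}.$$

We show that each $C_{kl}$ vanishes at $b=0$. We then compute its right derivative $C'_{kl}$ with respect to $b$ at $b=0$, and finally let $a\downarrow0$. All integrands below are Lipschitz in $b$, so we may differentiate under the expectation.

Let $X_1,\dots,X_{22}$ be independent and uniform on $[0,1)$, and put

$$X_0:=1-\sum_{i=1}^{22}X_i,\qquad D:=\sum_{i=1}^{22}(-1)^iX_i,\qquad \tilde D:=\sum_{i=3}^{22}(-1)^iX_i .$$

*The case $k\ne l$.* Condition on $\eta_{(k,\theta)}=\eta_{(l,\theta')}=0$, and let $X_1$ and $X_2$ be the remaining entries of $\eta$ in rows $k$ and $l$. With $\gamma_1:=X_0+a(\kappa_k-X_1)$ and $\gamma_2:=X_0+a(\kappa_l-X_2)$, the entry $H_{(k,\theta),(l,\theta')}$ equals

$$\mathbb E\min\big\{\gamma_1+b(X_1+\theta\theta'X_2-\theta\tilde D),\ \ \gamma_2+b(X_2+\theta\theta'X_1-\theta'\tilde D),\ \ 1+b\theta\theta'\big\}^+ .$$

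At $b=0$ this does not depend on $\theta,\theta'$, so $C_{kl}=0$. The numbers $0,1,\gamma_1,\gamma_2$ are almost surely distinct. We differentiate, multiply by $\theta\theta'$, and sum over the four pairs of signs to obtain

$$\tfrac14C'_{kl}=\mathbb E\big[X_2;0<\gamma_1<\min\{\gamma_2,1\}\big]+\mathbb E\big[X_1;0<\gamma_2<\min\{\gamma_1,1\}\big]+\mathbb P\{\gamma_1,\gamma_2>1\}.$$

If $\kappa_k=\kappa_l$, then $\gamma_1<\gamma_2$ if and only if $X_2<X_1$. If $\kappa_k\neq\kappa_l$, then the order of $\gamma_1$ and $\gamma_2$ is deterministic. Hence, as $a\downarrow0$,

$$\tfrac14C'_{kl}\to\begin{cases}\mathbb E[\min\{X_1,X_2\};X_0>0],&\kappa_k=\kappa_l,\\ \mathbb E[X_1;X_0>0],&\kappa_k\ne\kappa_l.\end{cases} \tag{2}$$

*The case $k=l$.* Now let $X_1,\dots,X_{22}$ be the entries of $\eta$ outside row $k$, and put $\gamma:=X_0+a\kappa_k$. Then $\gamma<1+a$ almost surely. We have

$$H_{(k,1),(k,-1)}=\mathbb E\min\{\gamma-b|D|,\ 1+a-b\}^+ .$$

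For a diagonal entry we integrate out $\eta_{(k,-\theta)}$, whose coefficient in $g_{(k,\theta)}$ is $-(1+a-b)$. This gives

$$H_{(k,\theta),(k,\theta)}=\frac{1+a+b}{1+a-b}\ \mathbb E\min\{\gamma-b\theta D,\ 1+a-b\}^+ .$$

Thus $C_{kk}=0$ at $b=0$, and as $a\downarrow0$,

$$\tfrac14C'_{kk}=\frac{\mathbb E\gamma^+}{1+a}+\tfrac12\mathbb E[|D|;\gamma>0]\ \to\ \mathbb E\big[X_0+\tfrac12|D|;X_0>0\big]. \tag{3}$$

*Evaluation.* The event $X_0>0$ has probability $1/22!$, and on it $(X_0,\dots,X_{22})$ is uniform on the unit simplex. Let $E=(E_0,\dots,E_{22})$ have independent standard exponential components. Then $E/\sum_iE_i$ is uniform on the simplex and independent of $\sum_iE_i$. Hence

$$\mathbb E[f(X_0,\dots,X_{22});X_0>0]=\mathbb Ef(E)/23!$$

for every continuous $f$ that is positively homogeneous of degree one.

After multiplication by $23!$, the limits in (2) are therefore $\frac12$ and $1$, and the limit in (3) is $1+\frac12\delta$. Here

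$$\delta:=\mathbb E\Big|\sum_{i=1}^{22}(-1)^iE_i\Big|\le\sqrt{22}<5$$

by the Cauchy–Schwarz inequality. Each row has five other rows in its own group and six in the other group. Therefore

$$\lim_{a\downarrow0}\sum_{k,l}(-1)^{\kappa_k+\kappa_l}C'_{kl}=\frac{4\cdot12}{23!}\Big(1+\frac\delta2+\frac52-6\Big)=\frac{24}{23!}(\delta-5)<0 .$$

It remains to choose first $a$ and then $b$ sufficiently small. ∎

Fix such $a$ and $b$, and let $\varepsilon^0:=t\mathbf 1$ and $\varepsilon^{\pm1}:=t(\mathbf 1\pm\beta)\ge0$. By Lemmas 1 and 2, for sufficiently small $t>0$,

$$\Psi(\varepsilon^0)-\tfrac12\big(\Psi(\varepsilon^{-1})+\Psi(\varepsilon^{1})\big)=-\tfrac12t^2\beta^\top H\beta+o(t^2)>0. \tag{4}$$

### 3.2 A linear program with a TU matrix

For a matrix $G$ with $d$ columns and a cost vector $p$, define

$$\phi(s,\eta):=\min_y\{py:Gy\ge s,\ y\in\eta+\mathbb Z^d\},\qquad\Phi(s):=\mathbb E\phi(s,\eta).$$

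**Proposition 1** *There are a TU matrix $G\in\mathbb Z^{m_0\times d}$ without zero rows, a vector $p>0$, and vectors $s^{-1},s^1$ with midpoint $s^0$, with the following properties. The minimum $\phi(s^j,\eta)$ is attained for $j=-1,0,1$ and all $\eta$, the values $\Phi(s^j)$ are finite, and*

$$\Gamma:=\Phi(s^0)-\tfrac12\big(\Phi(s^{-1})+\Phi(s^1)\big)>0 .$$

*Proof* Every feasible $y$ in Example 2 satisfies $0\le y(S)\le48$. For $0\le u\le48$ and a positive integer $L$,

$$\Big|\frac{u^2}2-\frac1L\sum_{k=1}^{48L}(u-k/L)^+\Big|\le\frac{48}L. \tag{5}$$

Introduce variables $w_{S,k}$ for $S\in\mathcal F$ and $k=1,\dots,48L$, and consider the problem

$$\begin{aligned}\min_{y,w}\quad&\sum_{S\in\mathcal F}\frac{r_S}L\sum_kw_{S,k}-\sum_i\big(h_i+\tfrac12R_{ii}\big)y_i\\ \text{s.t.}\quad&0\le y\le\mathbf 1+\varepsilon,\qquad w_{S,k}\ge0,\qquad w_{S,k}-y(S)\ge-k/L .\end{aligned}$$

Each variable is restricted to its own copy of $\mathbb Z$, and these copies have independent uniform shifts. The minimum is attained and is bounded uniformly in the shifts.

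The family $\mathcal F$ is the union of two laminar families, so its incidence matrix is TU (Schrijver (2003), Theorem 41.11). The constraint matrix arises from it by copying and negating rows and by adding signed unit rows and columns. It is therefore TU as well.

Condition on the shifts of the $y$-variables, which leaves at most $2^{24}$ feasible $y$. For each of them the best choice of $w$ is

$$w_{S,k}=(y(S)-k/L)^++e_{S,k}(y),$$

where the $e_{S,k}(y)$ are independent and uniform on $[0,1)$. The sum $L^{-1}\sum_ke_{S,k}(y)$ has mean $24$ and variance $4/L$. Hence

$$\mathbb E\max_y\Big|\frac1L\sum_ke_{S,k}(y)-24\Big|\le2^{25}L^{-1/2}.$$

Together with (1) and (5), this shows that the expected optimal value tends to $\Psi(\varepsilon)+24\sum_Sr_S$ as $L\to\infty$. For large $L$ it thus inherits the strict inequality (4), and the right-hand side of the problem is affine in $\varepsilon$. Finally, replacing $y$ by $-y$ makes all costs positive. This preserves total unimodularity and the distribution of the shifted lattice. ∎

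## 4 Right-hand sides with a light right tail

The program of Proposition 1 does not have complete recourse. We can obtain this by adding a penalty variable to each constraint. However, dithering these new columns blurs the right-hand sides, whereas Example 2 depends on their precise values. We therefore repeat each constraint many times. Only the largest of the resulting noise terms matters, and for light tails this maximum is nearly deterministic (Gnedenko (1943)).

**Definition 2** For i.i.d. random variables $\zeta_1,\dots,\zeta_K$ with distribution $\mu$, let

$$\Delta_K(\mu):=\inf_{t\in\mathbb R}\Big\{K\,\mathbb E(\zeta_1-t)^++\mathbb E\big(t-\max_k\zeta_k\big)^+\Big\}.$$

Fix $G$, $p$, $s^j$, and $\Gamma$ as in Proposition 1. Since $G$ is TU, LP duality gives

$$\phi(s^j,\eta)=p\eta+\lambda\lceil s^j-G\eta\rceil$$

for some vertex $\lambda$ of $\{\lambda\ge0:\lambda G=p\}$. Let $M>0$ be an upper bound on the components of all these vertices. For $y\in\eta+\mathbb Z^d$, the right-hand side above equals $py+\lambda\lceil s^j-Gy\rceil$. Hence

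$$py+M\mathbf 1^\top\lceil s^j-Gy\rceil^+\ge\phi(s^j,\eta),\qquad y\in\eta+\mathbb Z^d. \tag{6}$$

Let $G_K$ consist of $K$ copies of $G$ stacked vertically, and define

$$W:=[G_K\ \ I],\qquad q:=(p,\ M\mathbf 1^\top). \tag{7}$$

This model has $m=m_0K$ constraints. It is TU, it satisfies (i) and (ii), and its costs are positive and bounded independently of $K$.

**Theorem 2** *Consider the model (7). Let $\omega=G_K\xi+\zeta$, where the components of $\zeta\in\mathbb R^m$ are i.i.d. with distribution $\mu$ and $\xi\in\mathbb R^d$ is an arbitrary random vector. Then*

$$\sup_{z\in\mathbb R^m}\big(Q(z)-Q^{**}(z)\big)\ \ge\ \Gamma-Mm_0\,\Delta_K(\mu).$$

*Proof* Suppose that $Q-Q^{**}\le\delta$. Then $Q$ is midpoint convex up to $\delta$, that is,

$$Q\big(\tfrac12z+\tfrac12z'\big)\le\tfrac12Q(z)+\tfrac12Q(z')+\delta\quad\text{for all }z,z' .$$

This property is preserved under translation, reflection, addition of constants, averaging, and pointwise limits.

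We first remove the nonnegativity constraints and the vector $\xi$. Eliminating the penalty variables gives

$$v(s)=\min_{y\in\mathbb Z^d_+}\big\{py+M\mathbf 1^\top\lceil s-G_Ky\rceil^+\big\}.$$

Define

$$\pi(s,\eta):=\inf_{y\in\eta+\mathbb Z^d}\big\{py+M\mathbf 1^\top\lceil s-G_Ky\rceil^+\big\}.$$

This function is periodic in $\eta$. It is bounded below by $\lambda s'$, where $\lambda$ is any vertex as above and $s'$ consists of the first $m_0$ components of $s$.

As the integer $k$ increases, $v(s+kG_K\mathbf 1)-kp\mathbf 1$ decreases to $\pi(s,0)$. By monotone convergence, $z\mapsto\mathbb E\pi(\omega-z,0)$ is midpoint convex up to $\delta$.

Replace $z$ by $z+G_K\eta$ and average over an independent uniform $\eta$. We have

$$\pi(\omega-z-G_K\eta,\,0)=\pi(\zeta-z,\ \eta-\xi)-p(\eta-\xi).$$

Modulo $\mathbb Z^d$, the vector $\eta-\xi$ is uniform and independent of $\zeta$. Consequently, $\Pi(s):=\mathbb E\pi(s+\zeta,\eta)$ is midpoint convex up to $\delta$.

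We now compare $\Pi$ with $\Phi$. Index the constraints by $(i,k)$, with $i\le m_0$ and $k\le K$. Fix $t\in\mathbb R$, and define $\tilde s^j$ by $\tilde s^j_{ik}:=s^j_i-t$. For $y\in\eta+\mathbb Z^d$, put $x_i:=s^j_i-(Gy)_i$.

Modulo one, $x_i$ does not depend on $y$. It is uniformly distributed modulo one, because row $i$ of $G$ is a nonzero integer vector. So for every real $u$, the difference $\lceil x_i+u\rceil-\lceil x_i\rceil$ does not depend on $y$ and has expectation $u$.

For an upper bound, let $y$ attain $\phi(s^j,\eta)$. Then $x_i\le0$, and

$$\lceil x_i+\zeta_{ik}-t\rceil^+\le\lceil x_i+(\zeta_{ik}-t)^+\rceil-\lceil x_i\rceil .$$

Summing over $(i,k)$ and taking expectations yields

$$\Pi(\tilde s^j)\le\Phi(s^j)+Mm_0K\,\mathbb E(\zeta_{11}-t)^+. \tag{8}$$

For a lower bound, put $u_i:=(t-\max_k\zeta_{ik})^+$. For every $y$,

$$\sum_k\lceil x_i+\zeta_{ik}-t\rceil^+\ge\lceil x_i-u_i\rceil^+\ge\lceil x_i\rceil^+-\big(\lceil x_i\rceil-\lceil x_i-u_i\rceil\big).$$

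By (6), this implies

$$\Pi(\tilde s^j)\ge\Phi(s^j)-Mm_0\,\mathbb Eu_1. \tag{9}$$

Apply (9) with $j=0$ and (8) with $j=\pm1$. Since $\tilde s^0$ is the midpoint of $\tilde s^{-1}$ and $\tilde s^1$, we obtain

$$\delta\ge\Gamma-Mm_0\big(K\,\mathbb E(\zeta_{11}-t)^++\mathbb Eu_1\big).$$

Optimizing over $t$ completes the proof. ∎

It remains to estimate $\Delta_K$, which is invariant under translations of $\mu$.

**Lemma 3**

*(a) If the support of $\mu$ is bounded above, then $\Delta_K(\mu)\to0$ as $K\to\infty$.*

*(b) If $\mu$ is uniform on an interval of length $\rho$, then $\Delta_K(\mu)\le\rho/(K+1)$.*

*(c) If $\mu$ has a symmetric log-concave density and $\mu(t,\infty)\le e^{-t^2/(2\tau^2)}$ for $t\ge0$, then $\Delta_K(\mu)\le7\tau/\sqrt{\log K}$ for $K\ge4$.*

*Proof* For (a) and (b), let $t$ be the right endpoint of the support. Then the first term in Definition 2 vanishes. The second tends to zero by dominated convergence, and equals $\rho/(K+1)$ in case (b).

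In (c), the function $t\mapsto-\log\mu(t,\infty)$ is convex (Prékopa (1973)). Its inverse $f$ is concave and increasing on $(0,\infty)$, with $f(\log2)=0$. We may write $\zeta_k=f(E_k)$ with independent standard exponential $E_k$.

Put $L:=\log K$ and $t:=f(L)$, so that $t\le\tau\sqrt{2L}$. Let

$$\kappa:=\frac{t}{L-\log2}\le\frac{2\sqrt2\,\tau}{\sqrt L}.$$

By concavity,

$$(f(x)-t)^+\le\kappa(x-L)^+,\qquad(t-f(x))^+\le\kappa(L-x)^++f(x)^- .$$

The first inequality gives $K\,\mathbb E(\zeta_1-t)^+\le\kappa$. For the second, note that

$$\mathbb P\{\max_kE_k\le L-u\}\le\exp(-e^u)\le e^{-u},\qquad u\ge0,$$

so that $\mathbb E(L-\max_kE_k)^+\le1$. Moreover,

$$\mathbb E(\max_k\zeta_k)^-\le2^{1-K}\,\mathbb E\zeta_1^-\le2^{2-K}\tau\le\tau/\sqrt L .$$

Hence $\Delta_K(\mu)\le2\kappa+\tau/\sqrt L\le7\tau/\sqrt L$. ∎

**Corollary 1** *There are constants $c>0$ and $K_0$ such that, for $K\ge K_0$, the model (7) satisfies $\sup(Q-Q^{**})\ge\Gamma/2$ in both of the following cases.*

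*(a) $\omega=\rho WU$, with $0<\rho\le cm$.*

*(b) $\omega=W(U^1+\dots+U^r)+\sigma Z$, with $r\ge1$ and $r+\sigma^2\le c\log m$.*

*Here $U,U^1,\dots,U^r$ are uniform on $[0,1)^n$, $Z$ is standard normal in $\mathbb R^m$, and all are independent.*

*The same conclusion holds if $\omega=WU+\zeta$, where $\zeta$ is independent of $U$ and has i.i.d. components with a fixed distribution that is bounded above. In this case $K_0$ depends on that distribution.*

*In particular, a $W$-dithered right-hand side does not make every TU integer recourse function convex.*

*Proof* Since $W=[G_K\ I]$, each of these vectors has the form required by Theorem 2. It suffices to show that $\Delta_K(\mu)\le\Gamma/(2Mm_0)$.

In case (a), Lemma 3(b) gives $\Delta_K(\mu)\le cm_0$.

In case (b), $\mu$ is a convolution of $r$ uniform distributions and a possibly degenerate normal one. After centering it is symmetric and log-concave. By Hoeffding's lemma it satisfies the tail bound of Lemma 3(c) with $\tau^2=r+\sigma^2$. For $K\ge\max\{4,m_0\}$ we have $\log m\le2\log K$, and so $\Delta_K(\mu)\le7\sqrt{2c}$.

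In both cases a sufficiently small $c$ works. The statement on $WU+\zeta$ follows from Lemma 3(a), and the final claim is case (a) with $\rho=1$. ∎

*Remark 1* The vectors in case (b) are all $W$-dithered, and so are those in case (a) with integer $\rho$. Thus the non-convexity is not caused by a mismatch between the noise and the integer grid.

## 5 Models with at most three constraints

We now show that no such counterexample exists for $m\le3$. Let $a_1,\dots,a_{n+m}$ be the columns of $A:=[W\ I]$, and define

$$\Lambda:=\{\lambda\ge0:\lambda W\le q\},\qquad \hat v(s):=\max_{\lambda\in\Lambda}\lambda s,\qquad F(s):=\mathbb Ev(s+WU).$$

Under (i) and (ii), $\Lambda$ is a nonempty polytope and $v(s)=\hat v(\lceil s\rceil)$. By (i), no row of $W$ is zero. So every component of $WU$ has a density, and $F$ is continuous.

Call a row vector $\nu\neq0$ a *normal* if the columns of $A$ that are orthogonal to it span a hyperplane. The next lemma holds for every $m$. It combines the derivative formula for box splines (De Boor et al. (1993)) with the principle of substitutes and complements in network flows (Gale and Politof (1981)).

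**Lemma 4** *Let $a=\pm a_i$ and $a'=\pm a_j$ with $i\ne j$, and suppose that $(\nu a)(\nu a')\ge0$ for every normal $\nu$. Then $a^\top Ha'\ge0$, where $H$ is the Hessian, at any point, of the convolution of $F$ with a smooth compactly supported density.*

*Proof* Let $\chi\in\{-1,1\}$ be the product of the two signs, so that $\chi(\nu a_i)(\nu a_j)\ge0$ for every normal. Write $\partial_i$ for the derivative in direction $a_i$, and $\nabla_if(s):=f(s+a_i)-f(s)$.

The direction of every edge of $\Lambda$ is a normal. When $s$ moves in direction $a_i$ along a generic line, the maximizer $\lambda(s)$ moves along edges $\nu$ with $\nu a_i>0$. Hence $\chi\,\partial_j\hat v(s)=\chi\lambda(s)a_j$ is nondecreasing along almost every such line. Integrating in direction $a_j$ and using the continuity of $\hat v$ gives $\chi\nabla_i\nabla_j\hat v\ge0$ everywhere.

Let $V_1,\dots,V_{n+m}$ be independent and uniform on $[0,1)$. Since $v$ is constant on the cubes $l-[0,1)^m$, every $\varphi\in C_c^\infty(\mathbb R^m)$ satisfies

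$$\int F\varphi=\sum_{l\in\mathbb Z^m}\hat v(l)\,\mathbb E\varphi\Big(l-\sum_kV_ka_k\Big).$$

Apply this to $\partial_i\partial_j\varphi$, integrate out $V_i$ and $V_j$, and sum by parts. The result is

$$\int F\,\partial_i\partial_j\varphi=\sum_{l\in\mathbb Z^m}(\nabla_i\nabla_j\hat v)(l)\ \mathbb E\varphi\Big(l-\sum_{k\ne i,j}V_ka_k\Big).$$

Thus $\chi\,\partial_i\partial_jF\ge0$ in the sense of distributions, which proves the claim. ∎

**Theorem 3** *Let $W$ be TU with $m\le3$ rows, and assume (i)–(iii). If $\omega$ is $W$-dithered, then $Q$ is convex.*

*Proof* Since $Q(z)=\mathbb EF(\xi-z)$ and $F$ is continuous, it suffices to show that every matrix $H$ as in Lemma 4 is positive semidefinite.

Zero columns of $W$ have no effect on $F$. If $W$ is block diagonal up to permutations, then $F$ is a sum of functions of the same type. So we may assume that neither is the case.

Regular matroids of rank at most three are graphic, and their real representations by TU matrices are unique up to row operations and column signs (Oxley (2011)). After an invertible linear change of coordinates, the columns of $A$ are therefore the vectors $e_u-e_{u'}$ of the arcs of a directed graph on the nodes $0,\dots,m$. This graph is 2-connected; for $m=1$ it consists of at least two parallel arcs. Up to scaling, the normals are the maps $x\mapsto\sum_{u\in S}x_u$, where both $S$ and its complement induce connected subgraphs.

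*Case 1: the graph does not contain $K_4$.* Apart from parallel arcs, it is then a cycle through all nodes with at most one chord. Every cut with two connected sides meets this cycle in exactly two arcs.

Orient the cycle, and let $b_0,\dots,b_m$ be the corresponding signed columns, so that $\sum_ib_i=0$. For $i\ne j$ we have $(\nu b_i)(\nu b_j)\le0$ for every normal, and Lemma 4 gives $b_i^\top Hb_j\le0$. The $b_i$ span the space, and for $x=\sum_ix_ib_i$,

$$x^\top Hx=-\sum_{i<j}(b_i^\top Hb_j)(x_i-x_j)^2\ge0 .$$

*Case 2: the graph contains $K_4$.* For distinct nodes $i,j,k$, no cut gives opposite signs to $e_i-e_j$ and $e_i-e_k$. By Lemma 4,

$$(e_i-e_j)^\top H(e_i-e_k)\ge0. \tag{10}$$

Let $B_{jk}:=(e_j-e_0)^\top H(e_k-e_0)$ for $j,k\in\{1,2,3\}$. For distinct $i,j,k\in\{1,2,3\}$, the inequalities (10) read

$$0\le B_{jk}\le B_{jj},\qquad B_{ii}+B_{jk}\ge B_{ij}+B_{ik}.$$

Relabel the nodes so that $B_{23}$ is the smallest off-diagonal entry. Then $B-B_{23}\mathbf 1\mathbf 1^\top$ has nonnegative entries and is diagonally dominant, so it is positive semidefinite. Since $B_{23}\ge0$, the same holds for $B$ and hence for $H$. ∎

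## 6 Discussion and future research directions

We have shown that one uniform perturbation per column makes TU integer recourse functions convex for $m\le3$, but not in general. Theorem 3 gives a convex approximation that changes only the distribution and keeps the integer variables, as the $\alpha$-approximation does for SIR models. Corollary 1 limits this approach in higher dimensions. To obtain convexity for all TU models with $m$ constraints, the number of repetitions of the perturbation, or the variance of additional independent normal noise, must grow at least in proportion to $\log m$. If the perturbation is scaled instead, the scale must grow at least in proportion to $m$.

The constant $m_0$ in our construction is very large and $\Gamma$ is very small, and we have not tried to optimize either. The results concern exact convexity and its dependence on the dimension. They do not suggest that existing convex approximations perform poorly in practice.

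Three questions remain open. The first is the smallest number of constraints for which Theorem 3 fails; we do not know whether it holds for $m=4$. The second is whether the lower bounds of Corollary 1 have the right order. The third concerns tails. For Laplace or logistic noise with a large scale parameter, maxima do not concentrate and Theorem 2 gives no information. Such noise, added to $WU$ at one fixed scale, might make all TU integer recourse functions convex.
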